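# The Optimal Error Floor of Vertical Federated Learning with the Poisson Binomial Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

PBM-VFL trains a vertical federated model from noisy sums of embeddings. Its convergence bound has an error floor of order $PM/(\beta^2b)$, for $M$ parties, embedding size $P$, and mechanism parameters $b$ and $\beta$. We determine how far any algorithm that sees these sums can lower the floor when each of $N$ samples is released at most $E$ times. Our upper and lower bounds agree up to universal constants whenever $E<M$ or $E\ge\log_4(Mb)$. If $N\le e^P$ and the noise is small compared with the range of the sum, averaging the releases is already optimal. With unlimited data the floor still does not vanish: it has order $P(Mb)^{2/(E+1)}/(bE)^2$, independently of $\beta$. For fixed $M$ and $E$, the exponent of $1/b$ in the limiting floor is $2E/(E+1)$ when $E<M$, and it jumps to $2$ at $E=M$.

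## 1. Introduction

In Vertical Federated Learning (VFL), $M$ parties hold different features of the same $N$ samples. Each party maps its features to an embedding in $\mathbb R^P$, and a server evaluates a loss on the sum of the embeddings. Since embeddings can reveal features, the sum is often released with Differential Privacy (DP).

PBM-VFL (Tran et al., 2025) does this with the Poisson Binomial Mechanism (PBM) of Chen et al. (2022). Each party encodes a coordinate as a binomial count with $b$ trials and success probability within $\beta$ of $1/2$. Secure aggregation reveals only the total count. This gives an unbiased estimate of the sum, but the gradient is a nonlinear function of the sum. The convergence bound therefore contains a term of order $PM/(\beta^2b)$ that does not decrease with training. We call such a term an *error floor*.

One might expect a more careful server to remove the floor by post-processing. With additive Gaussian noise and enough samples, deconvolution does so. The law of PBM noise, however, depends on how the sum is split among the parties, and the server does not know the split.

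We quantify this obstacle. Suppose each sample is released at most $E$ times, as in $E$ epochs, and that $E<M$ or $Mb\le4^{E+1}$. When $1+(\log N)/P\le\beta^2bEM$, the optimal floor has order

$$
P\left[\frac{M}{\beta^2bE\,\bigl(1+(\log N)/P\bigr)}+\frac{(Mb)^{2/(E+1)}}{(bE)^2}\right]. \tag{1}
$$

Section 4 gives the rate for every $N$. Our contributions are as follows.

1. We prove the lower bound for all algorithms that communicate through PBM releases, with no limit on server computation. It holds for a loss that is convex in a single server parameter.
2. We give a decoder that attains the bound for nonconvex models under the assumptions of PBM-VFL.
3. We deduce that for one epoch, $N\le e^P$ and $\beta^2bM\ge2$, the floor of Tran et al. is optimal.
4. We show that the exponent of the limiting floor changes at $E=M$. For the parameters excluded above, we determine that floor within a factor $O(\log^4b)$.

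**Related work.** Recent work on private VFL gives minimax rates for linear regression (Auddy et al., 2026), protocols with other release mechanisms (Jin et al., 2026), and a comparison of privacy notions (Cacace-Soret et al., 2026). We know of no earlier lower bound for training from PBM sums.

Removing additive noise of known law is classical (Stefanski & Carroll, 1990; Fan, 1991), and Calmon et al. (2025) develop it for DP releases. Cesa-Bianchi et al. (2010) treat arbitrary unknown noise. They show that one noisy copy of each sample is insufficient, while a random number of copies gives unbiased gradients for analytic losses.

The closest results concern populations of coins, which is the case $M=P=1$. With $t$ tosses per coin, the optimal Wasserstein error has order $1/t$ for large $N$ (Tian et al., 2017) and $1/\sqrt{t\log N}$ in an intermediate range (Vinayak et al., 2019). Lee & Kennedy (2026) treat smooth populations. The first term of (1) is a dimension-dependent counterpart of the intermediate rate. The second term is our main finding: for fixed $E<M$, it exceeds the squared single-coin rate $(bE)^{-2}$ by a power of $b$.

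Our proofs borrow several tools. These are moment-matching priors (e.g., Cai & Low, 2011), hard functionals built on codes (e.g., Koltchinskii & Li, 2023), and Fourier expansions over linear codes (MacWilliams & Sloane, 1977). Our differential operator is built from Calogero's differentiation matrix (Calogero, 2001) and resembles the determinantal operators of Sekiguchi (1977). Our decoder adapts the deconvoluting kernel of Stefanski and Carroll.

**Outline.** Sec. 2 recalls PBM and Sec. 3 states the training problem. Sec. 4 defines the class of algorithms and the rate. Sec. 5 gives the algorithm, Sec. 6 the analysis, and Sec. 7 concludes. The longer proofs are in the appendix.

## 2. Background

Fix $b\in\mathbb N$ and $\beta\in(0,\frac14]$. Party $m$ has an input $x_m\in[-C,C]$, and $s=\sum_mx_m$. In PBM with secure aggregation, the server learns only

$$
Q=\sum_{m=1}^M\mathrm{Binom}\Bigl(b,\ \frac12+\frac{\beta x_m}{C}\Bigr),
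$$

where the summands are independent.

**Theorem 2.1** (Chen et al., 2022). *The estimate $\frac{C}{\beta b}(Q-\frac{bM}{2})$ is unbiased for $s$ and has variance at most $C^2M/(4\beta^2b)$. For $\alpha>1$, it satisfies $(\alpha,O(b\beta^2\alpha/M))$-Rényi DP with respect to one party's input.*

We often use an equivalent description. The count $Q$ is the number of $+1$ values among $Mb$ independent signs, where the $b$ signs of party $m$ have mean $2\beta x_m/C$.

Unmarked logarithms are natural, and unmarked vector norms are Euclidean. The constants in $O(\cdot)$ and $\asymp$ are universal.

## 3. Training Problem

We use the model of Tran et al. (2025). Party $m$ holds features $\mathbf x_m^i$ of sample $i$ and a local network $h_m$ with parameters $\theta_m$. The server holds the labels $y^i$ and parameters $\theta_0$. With $\Theta=(\theta_0,\dots,\theta_M)$, the objective is

$$
\mathcal L(\Theta)=\frac1N\sum_{i=1}^N\ell(\theta_0,s^i;y^i),\qquad s^i=\sum_{m=1}^Mh_m(\theta_m;\mathbf x_m^i)\in\mathbb R^P .
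$$

Write $\ell_i(\Theta)$ for the $i$th summand.

**Assumption 3.1** (Smoothness). The gradient $\nabla\mathcal L$ is $L$-Lipschitz. For each label, $\nabla_0\ell$ and $\nabla_s\ell$ are Lipschitz in $(\theta_0,s)$, with constants $L_0$ and $L_s$.

**Assumption 3.2** (Bounded variance). For all $\Theta$, $\frac1N\sum_i\|\nabla\ell_i(\Theta)-\nabla\mathcal L(\Theta)\|^2\le\sigma^2$.

**Assumption 3.3** (Bounded embeddings). We have $\|h_m\|_\infty\le C$, and the Jacobian $\nabla_mh_m$ has Frobenius norm at most $H_m$.

Let $\Delta\ge\mathcal L(\Theta^0)-\inf\mathcal L$ bound the initial gap, and let $\Gamma^2\ge L_0^2+L_s^2\sum_mH_m^2$. Theorem 6.4 of Tran et al. bounds the average of $\|\nabla\mathcal L\|^2$ over the iterates. Up to a constant, its floor is

$$
\Gamma^2C^2\,\frac{PM}{\beta^2b}. \tag{2}
$$

## 4. Release Budget and Goals

A *release* of a sample consists of the $P$ counts obtained by applying PBM, with fresh randomness, to each coordinate of its current embeddings.

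**Definition 4.1.** In an *$E$-release algorithm*, the server adaptively requests releases, at most $E$ per sample, and receives nothing else from the parties. It may send them arbitrary messages, and they may update their parameters arbitrarily. At the end, the server outputs $\hat\theta_0$ and party $m$ outputs $\hat\theta_m$.

PBM-VFL run for $E$ passes over the data is an example. The budget $E$ is what privacy restricts: by composition, $E$ releases cost $O(EPb\beta^2\alpha/M)$ in Rényi DP for one party's embeddings of one sample. We neither use nor claim an end-to-end guarantee for the raw features.

Our goal is the smallest value of $\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2$ that such an algorithm can guarantee. Define

$$
A=\beta^2bEM,\qquad g(k)=k\log(1+k/A),\qquad\Lambda_N=1+\frac{\log N}{P},
$$

and let $k_N>0$ solve $g(k_N)=\Lambda_N$. The rate is

$$
\mathcal R_N=C^2P\max\{r_N,r_*\}^2,\qquad r_N=\frac{M}{1+k_N},\qquad r_*=\frac{(Mb)^{1/(E+1)}}{bE}.
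$$

We will use three elementary bounds:

$$
g(k)\le\frac{k^2}{A},\qquad g(k)\ge\frac{k^2}{2A}\ \ (k\le2A),\qquad g(ck)\le c\,g(k)\ \ (0\le c\le1). \tag{3}
$$

If $\Lambda_N\le A$, they give $1\le\sqrt{A\Lambda_N}\le k_N\le2\sqrt{A\Lambda_N}$, so $\mathcal R_N/C^2$ has order (1).

## 5. Algorithm

We rescale so that $C=1$. The server needs to estimate $f(s)$ for a Lipschitz function $f$. We first estimate exponentials of one coordinate of $s$, and then combine them with a kernel.

Factor the Taylor polynomial of the exponential as

$$
e_E(z)=\sum_{j=0}^E\frac{z^j}{j!}=\prod_{j=1}^E(1+\zeta_jz),\qquad\zeta_j\in\mathbb C .
$$

From the $E$ counts $Q_1,\dots,Q_E$ of one coordinate, form the polynomial

$$
\tilde Z(z)=\prod_{j=1}^E\Bigl(1+\frac{\zeta_jz}{2\beta b}\Bigr)^{Q_j}\Bigl(1-\frac{\zeta_jz}{2\beta b}\Bigr)^{Mb-Q_j}. \tag{4}
$$

It has one factor for each of the independent signs, so

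$$
\mathbb E\tilde Z(z)=\prod_{m=1}^Me_E(zx_m/b)^b. \tag{5}
$$

This expectation does not involve $\beta$. It approximates $e^{sz}$ as long as $|z|$ is a small multiple of $1/r_*$.

Fix a probability density $\kappa$ with finite second moment and a constant $c_1\ge1$ such that $|\kappa^{(j)}|\le c_1\kappa$ for all $j$ (Lemma A.5). For a bandwidth $\Omega$, let $\kappa_\Omega(u)=\Omega\kappa(\Omega u)$. For a power series $Y(z)=\sum_jy_jz^j$, let

$$
K[Y]=\sum_j(-1)^jy_j\,\kappa_\Omega^{(j)} .
$$

The decoder uses the universal constants

$$
c_2=\log_2(4c_1e^3),\quad c_3=c_2+33,\quad c_4=2+2\log\frac{4c_1^2}{3},\quad\gamma=\frac{1}{\max\{32c_1,4c_3,4c_4\}} .
$$

**Algorithm 1: Decoder**

Input: the $E$ releases of a sample, a Lipschitz map $f$ on $\mathbb R^P$, and a batch size $B$.

1. Set $\Omega=\gamma/\max\{r_B,r_*\}$ and $k=M\Omega$.
2. If $k<1$, return $\hat f=f(0)$.
3. If $\Lambda_B<c_4$, return $\hat f=f(\bar s)$, where $\bar s$ averages the $E$ estimates from Theorem 2.1.
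4. For each coordinate $p$, form $\tilde Z_p$ by (4). If $k\le A$, set $Z_p=\tilde Z_p$. Otherwise obtain $Z_p$ by dropping the terms of degree above $D=\lceil c_2k\rceil$.
5. Return $\hat f=\operatorname{Re}\int f(u)\prod_{p=1}^PK[Z_p](u_p)\,du$.

**Algorithm 2: Training**

Set $B=T=\lfloor N^{1/3}\rfloor$. For $t=0,\dots,T-1$:

1. The server draws $B$ unused samples uniformly without replacement and obtains $E$ releases of each at $\Theta^t$.
2. For each sample $i$, it applies Algorithm 1 to $\nabla_0\ell(\theta_0^t,\cdot\,;y^i)$ and to $\nabla_s\ell(\theta_0^t,\cdot\,;y^i)$. It sends the second estimate to the parties.
3. The server averages the first estimates to get $G_0^t$. Party $m$ multiplies each second estimate by its Jacobian for that sample and averages to get $G_m^t$.
4. All participants update their blocks by $\Theta^{t+1}=\Theta^t-G^t/L$.

Output $\hat\Theta=\Theta^t$ for a uniformly random $t<T$.

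**Information Sharing.** The server sees only PBM releases, and its messages are post-processing of those releases and its labels.

**Communication Cost.** For each sample used, a party sends $O(EP\log(1+bM))$ bits and receives $P$ numbers. We do not claim that the $P$-dimensional integral in Algorithm 1 can be computed efficiently.

## 6. Analysis

### 6.1 Lower Bound

**Theorem 6.1.** *There is a universal $c>0$ with the following property. Suppose $E<M$ or $Mb\le4^{E+1}$, and let $N,P,C,\beta,\Gamma$ be arbitrary. There are local networks and a loss, convex in a scalar $\theta_0$, that satisfy Assumptions 3.1–3.3 on every dataset, with $L\Delta+\sigma^2\le\Gamma^2\mathcal R_N$. For this model, every $E$-release algorithm has a dataset on which*

$$
\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\ge c\,\Gamma^2\mathcal R_N .
$$

*For all other $E,M,b$, the same holds with $r_*$ replaced by $1/(bE)$.*

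The local networks in the proof are frozen, so the factor $\Gamma^2$ comes from $L_0$. The main step constructs two data distributions whose releases have exactly the same law, but whose sums differ at scale $r_*$. We prove the underlying identity here and complete the argument in Appendix A.1.

Put $n=E+1$. Divide the parties into $n$ equal blocks, and let block $l$ hold the value $x_l$ and contribute $q$ trials. The generating function of $E$ releases then has the form $\prod_lR(x_l)^q$ for a polynomial $R$ of degree less than $n$. We construct one linear operator that annihilates all such functions.

For distinct $x_1,\dots,x_n$, define the matrix $W=W(x)$ by

$$
W_{lj}=\frac1{x_l-x_j}\quad(j\ne l),\qquad W_{ll}=\sum_{j\ne l}\frac1{x_l-x_j}.
$$

For $S\subseteq[n]$, let $\partial_S=\prod_{l\in S}\partial/\partial x_l$. A subscript $S^c$ denotes the principal submatrix on the complement of $S$, and an empty determinant equals $1$. Set

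$$
\mathcal DF=\sum_{S\subseteq[n]}q^{-|S|}\det\bigl((-W)_{S^c}\bigr)\,\partial_SF .
$$

For $n=2$ this is the Euler–Poisson–Darboux operator $q^{-2}\partial_1\partial_2+q^{-1}(x_1-x_2)^{-1}(\partial_1-\partial_2)$.

**Lemma 6.2.** *Let $q\in\mathbb N$ and $\Sigma=x_1+\dots+x_n$.*

1. *The matrix $W$ is nilpotent, so $\det(\lambda I-W)=\lambda^n$.*
2. *For every polynomial $R$ of degree less than $n$, $\mathcal D\prod_lR(x_l)^q=0$.*
3. *For $\lambda\in\mathbb C$ and smooth $G$,*
$$
e^{-q\lambda\Sigma}\,\mathcal D\bigl(e^{q\lambda\Sigma}G\bigr)=\sum_Sq^{-|S|}\det\bigl((\lambda I-W)_{S^c}\bigr)\,\partial_SG .
$$

*Proof.* Let $\Pi_l=\prod_{j\ne l}(x_l-x_j)$ and $v_l=R(x_l)/\Pi_l$. Lagrange interpolation gives $R(y)=\sum_lv_l\prod_{j\ne l}(y-x_j)$. Differentiating at $y=x_l$ gives $R'(x_l)/\Pi_l=(Wv)_l$. Thus $W$ represents differentiation on polynomials of degree less than $n$, which proves part 1.

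By multilinearity of the determinant in its rows,

$$
\mathcal D\prod_lR(x_l)^q=\prod_lR(x_l)^{q-1}\cdot\det\bigl(\operatorname{diag}(R'(x_l))-\operatorname{diag}(R(x_l))\,W\bigr).
$$

The last matrix annihilates $v$, and $v\ne0$ unless $R=0$. This proves part 2.

At a fixed $x$, the operator $\mathcal D$ is the polynomial $\det(\operatorname{diag}(u)-W)$ evaluated at $u_l=\partial_l/q$. Conjugating by $e^{q\lambda\Sigma}$ replaces $u_l$ by $u_l+\lambda$. Expanding again in $u$ proves part 3. ∎

*Remark 6.3 (Unbiased gradients).* Part 1 gives $\mathcal D\varphi(\Sigma)=q^{-n}\varphi^{(n)}(\Sigma)$. The mean of any estimator is a linear combination of generating functions. Hence, if $E<M$, a function of a scalar sum has an unbiased estimator only if it is a polynomial of degree at most $E$, however large $b$ is. With one party, every degree up to $bE$ is possible.

### 6.2 Convergence

**Theorem 6.4.** *Under Assumptions 3.1–3.3, for all parameter values, Algorithm 2 is an $E$-release algorithm and*

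$$
\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\frac{2L\Delta+12\sigma^2}{\lfloor N^{1/3}\rfloor}+O(\Gamma^2\mathcal R_N).
$$

The proof is in Appendix A.2. The first term is ordinary optimization error, which we have not tried to optimize. Suppose $E<M$ or $Mb\le4^{E+1}$. Theorems 6.1 and 6.4 show that, over problems with $L\Delta+\sigma^2\le N^{1/3}\Gamma^2\mathcal R_N$, the minimax error is $\asymp\Gamma^2\mathcal R_N$.

The next result, proved in Appendix A.3, shows that the condition on $E$ cannot be dropped.

**Theorem 6.5.** *Suppose $E\ge M$. There is a decoder for which Algorithm 2 satisfies*

$$
\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\frac{2L\Delta+12\sigma^2+\Gamma^2V}{\lfloor N^{1/3}\rfloor}+O\Bigl(\Gamma^2C^2\frac{PM^4}{(bE)^2}\Bigr),
$$

*where $V<\infty$ depends only on $C,M,P,b,\beta,E$.*

If $E\ge M$ and $Mb>4^{E+1}$, then $M<\log_2b$. In this remaining range, Theorems 6.1 and 6.5 therefore determine the floor as $N\to\infty$ within a factor $O(\log^4b)$.

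### 6.3 Tradeoffs

**Moderate sample sizes.** Suppose $N\le e^P$, as in all the experiments of Tran et al., and suppose $A\ge2$. Then $r_*=O(r_N)$, and for every $E$ the optimal floor has order

$$
\Gamma^2C^2\frac{PM}{\beta^2bE}.
$$

Thus (2) can be improved by the factor $E$ obtained from averaging, and by no more. In terms of the privacy expression $\epsilon=EPb\beta^2\alpha/M$, this floor is $\Gamma^2C^2P^2\alpha/\epsilon$.

**Unlimited data.** Once $\log N$ exceeds $P$, decoding reduces the error until it reaches a limit whose order does not depend on $\beta$. For fixed $M$ and $E$, this limit scales in $b$ as follows.

| Releases per sample | $E=1<M$ | $E=2<M$ | any $E<M$ | $E\ge M$ |
|---|---|---|---|---|
| Limiting floor | $b^{-1}$ | $b^{-4/3}$ | $b^{-2E/(E+1)}$ | $b^{-2}$ |

**Communication.** Fix $\beta$ and the total number of trials $b'=bE$. This fixes both the privacy bound and $r_N$. Aggregating all trials into one count gives $r_*^2=M/b'$. If $b'\ge\log_2(Mb')$, splitting them into about $\log_2(Mb')$ counts gives $r_*^2\asymp1/b'^2$, for a logarithmic factor more uplink communication.

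## 7. Conclusion

We determined the optimal error floor for training from PBM sums when $E<M$ or $Mb\le4^{E+1}$. At moderate sample sizes, averaging the releases is optimal. With unlimited data a floor remains, and its exponent is set by the number of releases. Outside this range, our bounds for finite $N$ match only when $r_*=O(r_N)$, and the exact rate is open. The lower bounds concern worst-case losses under PBM, so they leave room for gains from special losses or different encoders.

## A. Proofs

We take $C=1$ throughout. The general case follows because $f\mapsto Cf(\cdot/C)$ preserves Lipschitz constants. We keep the notation $n=E+1$.

### A.1 Proof of Theorem 6.1

Let $\mu_0,\mu_1$ be distributions of one sample's embeddings in $[-1,1]^{M\times P}$, and let $\nu_0,\nu_1$ be the resulting laws of its $E$ releases. Call $a>0$ a *gap* if there are such distributions and a $1$-Lipschitz function $\phi:\mathbb R^P\to[-2a,2a]$ satisfying one of the following.

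- (i) $\nu_0=\nu_1$ and $\mathbb E_{\mu_1}\phi(s)-\mathbb E_{\mu_0}\phi(s)\ge a$.
- (ii) $\mathrm{TV}(\nu_0,\nu_1)\le1/(2N)$, and $\phi(s)=ja$ almost surely under $\mu_j$, for $j=0,1$.

By scaling $\phi$, any positive number below a gap is a gap. If $a$ is a gap of type (i) in dimension one, then $a\sqrt P$ is a gap in dimension $P$: use product distributions and the function $P^{-1/2}\sum_p\phi(s_p)$.

**Lemma A.1.** *If $a$ is a gap, there is a model as in Theorem 6.1 with $L\Delta+\sigma^2\le\frac32\Gamma^2a^2$, for which every $E$-release algorithm has error at least $\Gamma^2a^2/64$ on some dataset.*

*Proof.* Let $h_m(\theta_m;\mathbf x_m)=\mathbf x_m\in[-1,1]^P$, and let the labels be constant. Convolve $\phi$ with a smooth density supported in the ball of radius $a/10$. The result $\tilde\phi$ is $1$-Lipschitz, bounded by $2a$, within $a/10$ of $\phi$, and has a Lipschitz gradient. Let $\rho$ be the Huber function with $\rho(0)=0$ whose derivative clips its argument to $[-4a,4a]$. Set

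$$
\ell(\theta_0,s)=\tfrac\Gamma2\,\rho\bigl(\theta_0-\tilde\phi(s)\bigr).
$$

The assumptions hold with $L=\Gamma/2$, $L_0=\Gamma/\sqrt2$ and $\sigma=\Gamma a$. Starting from $\theta_0=0$, we may take $\Delta=\Gamma a^2$. The constant $L_s$ is finite because $\nabla_s\ell$ is a product of bounded Lipschitz functions. The $H_m$ can be taken arbitrarily small.

Let $u$ be the projection of $\hat\theta_0$ onto $[-2a,2a]$. The derivative $\nabla_0\mathcal L$ is nondecreasing, and it is affine on that interval. Hence

$$
\|\nabla\mathcal L(\hat\Theta)\|\ge\frac\Gamma2\Bigl|u-\frac1N\sum_i\tilde\phi(s^i)\Bigr|. \tag{6}
$$

Draw the samples independently from $\mu_j$, and put $\bar\phi=\frac1N\sum_i\phi(s^i)$. The embeddings do not depend on the parameters, so all $E$ releases of every sample can be drawn in advance. Then $u$ is a randomized function of a table with law $\nu_j^{\otimes N}$.

In case (i), the means of $u-\bar\phi$ for $j=0$ and $j=1$ differ by at least $a$. In case (ii), the two tables are within total variation $1/2$, and $u^2+(u-a)^2\ge a^2/2$. In either case $\mathbb E(u-\bar\phi)^2\ge a^2/8$ for some $j$.

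For that $j$, the absolute value in (6) has root mean square at least $a/\sqrt8-a/10\ge a/4$. Some dataset has error at least the average. ∎

**Lemma A.2.** *The numbers $\sqrt P/(bE)$ and $\sqrt P\,r_N/64$ are gaps.*

*Proof.* We start with one coordinate. Fix an integer $k\ge1$ and $0<\tau\le1/k$. Give every party the value $x=\tau\sum_{l=1}^k\varepsilon_l$, where the $\varepsilon_l$ are uniform signs conditioned on $\prod_l\varepsilon_l=1$ (even parity) or on $\prod_l\varepsilon_l=-1$ (odd parity). The two supports of $s=Mx$ are at distance at least $2M\tau$.

The releases are a function of $J=bEM$ signs with law $\pi_x(\xi)=\prod_{i=1}^J\frac{1+2\beta x\xi_i}{2}$. Write the even and odd mixtures of $\pi_x$ as $\bar\pi\pm\pi'$, and let $\delta=\|\pi'\|_1\le1$. Then

$$
\pi'=2^{-k}\int_{[-\tau,\tau]^k}\partial_x^k\pi_x\big|_{x=t_1+\dots+t_k}\,dt,\qquad\partial_x^k\pi_x=k!\,\pi_x\sum_{|S|=k}\prod_{i\in S}\frac{2\beta\xi_i}{1+2\beta x\xi_i}.
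$$

Under $\pi_x$, the last fractions are independent, with mean zero and variance $4\beta^2/(1-4\beta^2x^2)\le6\beta^2$. Their products are orthogonal, so Cauchy–Schwarz gives $\|\partial_x^k\pi_x\|_1^2\le k!^2\binom Jk(6\beta^2)^k\le(6Ak)^k$. Therefore

$$
\delta\le(6Ak\tau^2)^{k/2},\qquad\text{and }\delta=0\text{ if }k>J. \tag{7}
$$

For the first gap, take $k=J+1$ and $\tau=1/k$. The release laws coincide, and the supports are at least $1/(bE)$ apart. The distance to the even support, capped at $1/(bE)$, gives a scalar gap of type (i).

For the second gap, we choose $k$ and $\tau$ so that $\delta\le e^{-20\Lambda_N}$ and $\tau\ge1/(40(1+k_N))$.

- If $k_N\le A$, then $\Lambda_N\le k_N^2/A\le k_N$. Take $k=\lceil20\Lambda_N\rceil\le21\Lambda_N$ and $\tau=1/(40k_N)$. Then $k\tau\le1$ and $6Ak\tau^2\le126/1600<e^{-2}$, so $\delta\le e^{-k}$ by (7).
- If $k_N>A$, take $k=\lceil40k_N\rceil$ and $\tau=1/k$. Then $6Ak\tau^2\le(1+k_N/A)^{-1}$, so $\delta\le e^{-20g(k_N)}$ by (7).

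We now combine the coordinates with a code. Fewer than $2^{P/2}$ words of $\mathbb F_2^P$ have weight at most $P/10$. Hence, for each subspace of dimension at most $P/2$, some word is at distance more than $P/10$ from it. Adjoining such words one at a time gives a subspace of dimension $\lceil P/2\rceil$ whose nonzero words have weight more than $P/10$. Let $\mathcal C$ be its dual. Since $\dim\mathcal C\le P/2$, some word $v$ is at distance more than $P/10$ from $\mathcal C$.

To draw from $\mu_j$, choose a uniform word in $\mathcal C+jv$, and generate the coordinates independently with the parities it specifies. Expanding the product and averaging over $\mathcal C$, the law of all the signs is

$$
\sum_{w\in\mathcal C^\perp}(-1)^{j\,w\cdot v}\bigotimes_{p:\,w_p=1}\pi'\ \bigotimes_{p:\,w_p=0}\bar\pi .
$$

The term $w=0$ is the same for both $j$. Consequently

$$
\mathrm{TV}(\nu_0,\nu_1)\le2^P\delta^{P/10}\le2^Pe^{-2P}N^{-2}\le\frac1{2N}.
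$$

The two supports of $s$ are at distance at least $a=2M\tau\sqrt{P/10}\ge\sqrt P\,r_N/64$. The distance to the first support, capped at $a$, satisfies (ii). ∎

We next turn the operator $\mathcal D$ into a measure.

**Lemma A.3.** *Let $q\ge2^n$ be an integer and $\omega=26nq^{1-1/n}$. There is a complex measure $\eta$ on $[-1,1]^n$, of total variation at most $2$, such that $\int e^{\mathrm i\omega\Sigma}d\eta=1$ and $\int\prod_lR(x_l)^q\,d\eta=0$ whenever $\deg R<n$.*

*Proof.* Let $\bar x_l=(2l-n-1)/n$, and let $\mathcal X\subset[-1,1]^n$ be the box $|x_l-\bar x_l|\le1/(4n)$. Put $\lambda=\mathrm i\omega/q$, so that $|\lambda|=26nq^{-1/n}\le13n$. Let $\Phi(F)$ be the average of $e^{-\mathrm i\omega\Sigma}\mathcal DF$ over $\mathcal X$.

By Lemma 6.2, $\Phi$ annihilates the required products and $\Phi(e^{\mathrm i\omega\Sigma})=\lambda^n$. We show that $\Phi$ is a measure of total variation at most $2|\lambda|^n$. The measure $\eta=\Phi/\lambda^n$ then has all the stated properties.

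*Step 1: the rows of $W$.* Consider complex points with $|x_l-\bar x_l|\le1/(2n)$. For $j\ne l$,

$$
|x_l-x_j|\ge\frac{|l-j|}{n},\qquad\Bigl|\frac1{x_l-x_j}-\frac1{\bar x_l-\bar x_j}\Bigr|\le\frac{n}{2|l-j|^2}.
$$

The off-diagonal part of row $l$ therefore has norm at most $n\pi/\sqrt3\le2n$. The diagonal entry is within $n\pi^2/6\le2n$ of $\frac n2(\mathsf H_{l-1}-\mathsf H_{n-l})$, where $\mathsf H_j$ is the $j$th harmonic number. Thus row $l$ has norm at most

$$
a_l=4n+\tfrac n2\,|\mathsf H_{l-1}-\mathsf H_{n-l}| .
$$

Since $\sum_{l=1}^n(\mathsf H_{n-1}-\mathsf H_{l-1})=n-1$, the triangle inequality shows that the average of the $a_l$ is at most $5n$.

Put $d_S=\det((\lambda I-W)_{S^c})$. It is holomorphic on this complex region, and Hadamard's inequality gives $|d_S|\le\prod_{l\notin S}(|\lambda|+a_l)$ there.

*Step 2: integration by parts.* Let $G=e^{-\mathrm i\omega\Sigma}F$, so that $|G|=|F|$ on $\mathcal X$. By Lemma 6.2,

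$$
\Phi(F)=\lambda^n\operatorname{avg}_{\mathcal X}G+\sum_{S\ne\emptyset}q^{-|S|}\operatorname{avg}_{\mathcal X}\bigl(d_S\,\partial_SG\bigr).
$$

Integrate by parts once in each variable of $S$. This writes the term for $S$ as a sum of integrals of $G$ over faces of $\mathcal X$. Each variable of $S$ contributes either a boundary term or a derivative of $d_S$.

A boundary term costs a factor $4n$, since there are two endpoints and the side length is $1/(2n)$. A derivative also costs a factor $4n$, by Cauchy's estimate on discs of radius $1/(4n)$. Summing over the two choices for each variable gives a factor $(8n)^{|S|}$.

The terms with $S\ne\emptyset$ therefore have total variation at most

$$
\sum_{S\ne\emptyset}\Bigl(\frac{8n}{q}\Bigr)^{|S|}\prod_{l\notin S}(|\lambda|+a_l)\le\frac1q\prod_{l=1}^n(|\lambda|+a_l+8n)\le\frac{(26n)^n}{q}=|\lambda|^n,
$$

where the second inequality is the AM–GM inequality. The remaining term has total variation $|\lambda|^n$. ∎

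**Lemma A.4.** *If $E<M$ and $Mb>4^n$, then $\sqrt P\,r_*/208$ is a gap.*

*Proof.* Form $n$ blocks of $m_0=\lfloor M/n\rfloor\ge M/(2n)$ parties. Give the parties of block $l$ the value $x_l$, and give all remaining parties the value $0$. Then $s=m_0\Sigma$. Put $q=m_0b$. Since $2n\le2^n$, we have $q^{1/n}\ge(Mb)^{1/n}/2>2$, so Lemma A.3 applies.

For real $z_1,\dots,z_E$,

$$
\mathbb E\prod_{j=1}^Ez_j^{Q_j}=R(0)^{b(M-nm_0)}\prod_{l=1}^nR(x_l)^q,\qquad R(x)=\prod_{j=1}^E\Bigl(1+(z_j-1)\bigl(\tfrac12+\beta x\bigr)\Bigr).
$$

The real and imaginary parts of $\eta$ both annihilate these functions, including the constant function $1$. Moreover,

$$
\int\cos(\omega\Sigma)\,d\operatorname{Re}\eta-\int\sin(\omega\Sigma)\,d\operatorname{Im}\eta=1 .
$$

So one of the two parts, call it $\eta'$, satisfies $\int\psi(\omega\Sigma)\,d\eta'\ge1/2$ with $\psi=\cos$ or $\psi=-\sin$.

The measure $\eta'$ has mass zero and total variation at most $2$. Hence $\eta'=c'(\mu_1-\mu_0)$ for probability measures $\mu_0,\mu_1$ and some $0<c'\le1$. The two release laws have the same generating function, so they are equal.

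The function $\phi(s)=(m_0/\omega)\,\psi(\omega s/m_0)$ is $1$-Lipschitz and bounded by $m_0/\omega$. It gives a scalar gap of type (i) equal to

$$
\frac{m_0}{2\omega}=\frac{q^{1/n}}{52nb}\ge\frac{(Mb)^{1/n}}{208\,Eb}=\frac{r_*}{208}. \qquad∎
$$

We now prove the theorem. If $Mb\le4^n$, then $r_*\le4/(bE)$. Lemmas A.2 and A.4 therefore show that $\sqrt P\max\{r_N,r_*\}/208$ is a gap under the stated condition. For all other parameters, Lemma A.2 gives the same with $1/(bE)$ in place of $r_*$. Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 6.4

**Lemma A.5.** *There is a probability density $\kappa$ with finite second moment, and a constant $c_1\ge1$, such that $|\kappa^{(j)}|\le c_1\kappa$ for all $j\ge0$.*

*Proof.* Let $\kappa_0$ be a Schwartz probability density with Fourier transform supported in $[-\frac12,\frac12]$. For example, normalize the squared modulus of the inverse transform of a smooth bump on $[-\frac14,\frac14]$.

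The derivatives of order at most six of $\omega^j\hat\kappa_0(\omega)$ are $O((1+j)^62^{-j})$. Fourier inversion then gives $|\kappa_0^{(j)}(y)|=O((1+y^2)^{-3})$, uniformly in $j$.

Let $w$ be the density proportional to $(1+u^2)^{-2}$, and put $\kappa=\kappa_0*w$. Both factors have finite second moment. For all $u,y$,

$$
\frac1{4(1+y^2)^2}\le\frac{w(u-y)}{w(u)}\le4(1+y^2)^2 .
$$

Integrating the lower bound against $\kappa_0$ gives $w=O(\kappa)$. Integrating the upper bound against $|\kappa_0^{(j)}|$ gives $|\kappa^{(j)}|=O(w)$, uniformly in $j$. ∎

For a power series $Y$, define the submultiplicative norm $\|Y\|_\Omega=\sum_j|y_j|\Omega^j$. When it is finite,

$$
|K[Y]|\le c_1\|Y\|_\Omega\,\kappa_\Omega,\qquad\int K[Y]=Y(0),\qquad K[e^{sz}Y](u)=K[Y](u-s). \tag{8}
$$

The first two statements follow term by term. The third is Taylor's formula for $\kappa_\Omega$, whose series converges everywhere by Lemma A.5.

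**Lemma A.6.** *Suppose Algorithm 1 reaches step 4. For one coordinate with sum $s$, put $Y=e^{-sz}Z$. Then $\mathbb EY$ has real coefficients, and*

$$
\|\mathbb EY-1\|_\Omega\le1/c_1,\qquad\mathbb E\|Y\|_\Omega^2\le\tfrac43\,e^{c_3g(k)} .
$$

*Proof.* The coefficients are real by (5). Note that $k\ge1$ and $\|e^{\pm sz}\|_\Omega\le e^k$. Put $\tilde Y=e^{-sz}\tilde Z$.

We use the identity $e^{-z}e_E(z)-1=-\int_0^ze^{-y}y^E\,dy/E!$. Together with $n!\ge(n/e)^n$ and $e^{5/4}<4$, it gives

$$
\|e^{-z}e_E(z)-1\|_\rho\le\frac{\rho^ne^\rho}{n!}<\Bigl(\frac{4\rho}{n}\Bigr)^n\qquad(0<\rho\le n/4). \tag{9}
$$

In particular, $e_E$ has no zero in $|z|\le n/4$. Hence $|\zeta_j|\le4/n$ and $\sum_j|\zeta_j|^2\le16/E$. Comparing linear coefficients gives $\sum_j\zeta_j=1$.

*Mean.* Apply (9) with $\rho=2\Omega/b\le2\gamma n(Mb)^{-1/n}$ to each of the $Mb$ factors in (5). This yields

$$
\|\mathbb E\tilde Y-1\|_{2\Omega}\le\Bigl(1+\frac{8\gamma}{Mb}\Bigr)^{Mb}-1\le16\gamma\le\frac1{2c_1}.
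$$

It follows that $\|\mathbb E\tilde Z\|_{2\Omega}\le2e^{2k}$. If the decoder truncates at degree $D$, then

$$
\|\mathbb EY-\mathbb E\tilde Y\|_\Omega\le e^k\,2^{-D}\cdot2e^{2k}\le2(4c_1)^{-k}\le\frac1{2c_1}.
$$

Adding the two bounds proves the first inequality.

*Second moment.* A sign $\xi$ with mean $2\beta x$ satisfies $\mathbb E|1+w\xi|^2\le\exp(4\beta x\operatorname{Re}w+|w|^2)$ for all $w\in\mathbb C$. Multiply over the signs in (4), with $w=\zeta_jz/(2\beta b)$. The linear terms sum to $2s\operatorname{Re}z$, so

$$
\mathbb E|\tilde Y(z)|^2\le\exp(4M^2|z|^2/A)\qquad(z\in\mathbb C).
$$

For any $\rho>0$, Cauchy–Schwarz and Parseval's identity bound $\|\tilde Y\|_\rho^2$ by $\frac43$ times the average of $|\tilde Y|^2$ on the circle $|z|=2\rho$. Hence

$$
\mathbb E\|\tilde Y\|_\rho^2\le\tfrac43\exp(16M^2\rho^2/A). \tag{10}
$$

If $k\le A$, take $\rho=\Omega$ and use $16k^2/A\le32g(k)$.

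If $k>A$, let $\vartheta=\sqrt{k/A}>1$. Truncation gives $\|Z\|_\Omega\le\vartheta^D\|\tilde Z\|_{\Omega/\vartheta}$, so $\|Y\|_\Omega\le e^{2k}\vartheta^D\|\tilde Y\|_{\Omega/\vartheta}$. By (10),

$$
\mathbb E\|Y\|_\Omega^2\le\tfrac43\,e^{20k}(k/A)^D\le\tfrac43\,e^{c_3g(k)} .
$$

The last step uses $D\le(c_2+1)k$ and $g(k)\ge k\log2$. ∎

**Lemma A.7.** *For every $1$-Lipschitz map $f$ from $\mathbb R^P$ to a Euclidean space, and all embeddings, Algorithm 1 satisfies*

$$
\|\mathbb E\hat f-f(s)\|^2+\frac1B\,\mathbb E\|\hat f-f(s)\|^2=O(\mathcal R_B).
$$

*Proof.* If $k<1$, the squared error is at most $PM^2\le P/\Omega^2=O(\mathcal R_B)$. Otherwise $1\le k\le\gamma(1+k_B)$, so $k_B\ge1/(2\gamma)$ and $k\le2\gamma k_B$.

Suppose the decoder returns at step 3. Then $k_B\ge2c_4>2\Lambda_B$, which forces $k_B\le A$. By (3), $1/A\le2c_4/k_B^2$. Theorem 2.1 bounds the mean squared error by $PM^2/(4A)=O(Pr_B^2)$.

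In the remaining case, (8) and $Y_p(0)=1$ give

$$
\hat f-f(s)=\operatorname{Re}\int\bigl(f(s+u)-f(s)\bigr)\prod_pK[Y_p](u_p)\,du . \tag{11}
$$

The $Y_p$ are independent. By (8) and Lemma A.6, each $K[\mathbb EY_p]$ lies between $0$ and $2\kappa_\Omega$ and has integral one. The expected product in (11) is therefore a probability density with second moment $O(P/\Omega^2)$. By Jensen's inequality, the squared bias is $O(P/\Omega^2)$.

For the second moment, (8) and (11) give

$$
\mathbb E\|\hat f-f(s)\|^2\le O(P/\Omega^2)\,\Bigl(\tfrac43c_1^2e^{c_3g(k)}\Bigr)^P .
$$

By (3), $c_3g(k)\le2\gamma c_3\Lambda_B\le\Lambda_B/2$. Since $\Lambda_B\ge c_4$, we also have $\log(4c_1^2/3)\le\Lambda_B/2-1$. The $P$th power is thus at most $e^{P(\Lambda_B-1)}=B$. ∎

We now prove the theorem. The algorithm uses $B^2\le N$ distinct samples and releases each $E$ times. Smoothness and the step size $1/L$ give

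$$
\|\nabla\mathcal L(\Theta^t)\|^2\le2L\bigl(\mathcal L(\Theta^t)-\mathcal L(\Theta^{t+1})\bigr)+\|G^t-\nabla\mathcal L(\Theta^t)\|^2 . \tag{12}
$$

Let $\bar G^t$ be the exact minibatch gradient at $\Theta^t$. Given the past and the batch, the decoding errors of different samples are independent. Applying Lemma A.7 to each block of the gradient, with Assumptions 3.1 and 3.3, gives

$$
\mathbb E\|G^t-\bar G^t\|^2=O\Bigl(\bigl(L_0^2+L_s^2\textstyle\sum_mH_m^2\bigr)\mathcal R_B\Bigr)=O(\Gamma^2\mathcal R_B).
$$

Next condition only on the past. The set $U$ of used samples has size at most $B(B-1)\le\min\{N/2,N/B\}$. The vectors $\nabla\ell_i-\nabla\mathcal L$ sum to zero, and their squared norms sum to at most $N\sigma^2$. By Cauchy–Schwarz, their mean over the unused samples has squared norm at most

$$
\frac{|U|\,N\sigma^2}{(N/2)^2}\le\frac{4\sigma^2}{B}.
$$

Sampling $B$ of the unused vectors without replacement adds variance at most $2\sigma^2/B$. Combining the decoding and sampling errors,

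$$
\mathbb E\|G^t-\nabla\mathcal L(\Theta^t)\|^2\le\frac{12\sigma^2}{B}+O(\Gamma^2\mathcal R_B).
$$

Finally, $N\le8B^3$ gives $\Lambda_N\le4\Lambda_B$. By (3), $k_B\ge k_N/4$, so $\mathcal R_B\le16\mathcal R_N$. Averaging (12) over $t$ and taking expectations completes the proof. ∎

### A.3 Proof of Theorem 6.5

We use the Cauchy identity for Jack polynomials (Macdonald, 1995, Ch. VI, §10). Over the field of rational functions of $\alpha$,

$$
\prod_{m,j=1}^M(1-x_my_j)^{-1/\alpha}=\sum_\lambda w_\lambda\,\mathsf P_\lambda(x)\mathsf P_\lambda(y),\qquad w_\lambda=\prod_{\square\in\lambda}\frac{\alpha a_\square+l_\square+1}{\alpha a_\square+l_\square+\alpha}.
$$

Here $\lambda$ ranges over partitions with at most $M$ parts, and $a_\square,l_\square$ are the arm and leg lengths of a box. Each $\mathsf P_\lambda$ is homogeneous of degree $|\lambda|$, and these polynomials are unitriangular in the basis of monomial symmetric polynomials.

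**Lemma A.8.** *From $M$ releases of one coordinate, $s^d$ has an unbiased estimator for every $d\le b$.*

*Proof.* Take the part of the product that has degree $d$ in $x$, and write its coefficient matrix in the monomial symmetric bases for $x$ and $y$. The entries are polynomials in $1/\alpha$. By unitriangularity, the determinant is $\prod_{|\lambda|=d}w_\lambda$.

At $\alpha=-1/b$, the factor of a box with arm $a$ and leg $l$ is

$$
\frac{b(l+1)-a}{bl-a-1}.
$$

Since $a+l+1\le d\le b$, the numerator is positive. The denominator is negative if $l=0$ and positive if $l\ge1$. So the matrix is invertible.

Hence every homogeneous symmetric polynomial of degree $d$ in $x$, including $s^d$, is a linear combination of coefficients in $y$ of $\prod_{m,j}(1-x_my_j)^b$. As in (5), this product is the expectation of

$$
\prod_{j=1}^M\Bigl(1-\frac{y_j}{2\beta}\Bigr)^{Q_j}\Bigl(1+\frac{y_j}{2\beta}\Bigr)^{Mb-Q_j}.
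$$

The same linear combination of its coefficients is the required estimator. ∎

We now prove the theorem. Multiplying estimators from disjoint groups of $M$ releases gives unbiased estimators $\widehat{s^d}$ for all $d\le D$, where $D=b\lfloor E/M\rfloor\ge bE/(2M)$. Take $\widehat{s^0}=1$, and set $k=D/c_2$ and $\Omega=k/M$.

If $k<1$, return $f(0)$, whose squared error is at most $P/\Omega^2$ for $1$-Lipschitz $f$. Otherwise apply step 5 of Algorithm 1 with $Z(z)=\sum_{d\le D}\widehat{s^d}z^d/d!$ in each coordinate. Then $\mathbb EZ$ is the degree-$D$ truncation of $e^{sz}$, so

$$
\|e^{-sz}\,\mathbb EZ-1\|_\Omega\le e^{3k}2^{-D}=(4c_1)^{-k}\le1/c_1 .
$$

The bias argument of Lemma A.7 gives squared bias $O(P/\Omega^2)=O(PM^4/(bE)^2)$.

The polynomial $Z$ takes finitely many values, and $|s|\le M$ in each coordinate. By (8) and (11), the second moment of the error is bounded in terms of $M,P,b,\beta,E$ alone. Using these two bounds in place of Lemma A.7 in the proof of Theorem 6.4 gives the claim. ∎
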